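# Complete Hypergraph Representations from Equivariant Networks of Single-Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressivity guarantees for hypergraph neural networks are usually conditional. Srinivasan, Zheng and Karypis state that their network separates two hypergraphs when the Weisfeiler–Leman test separates their line graphs or the star expansions of their duals. The known equivariant architectures that need no such condition keep $2^{\Omega(n\log n)}$ states on $n$ vertices. We remove the condition with a message passing network of size $2^{O(n)}$, which is polynomial in the size of the vertex power set. For almost every choice of parameters, two hypergraphs with real features receive the same representation exactly when they are isomorphic. The same holds for hyperedges, observed or not. The size is optimal up to the constant in the exponent, even for graphs.

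## 1 Introduction

A hypergraph records interactions among any number of entities. Its representation should not depend on the names of those entities, and ideally it should lose nothing else. We call such a representation *complete*. Equivariant networks guarantee the first requirement at every layer. This paper determines how large they must be to meet the second.

The main theorem of Srinivasan, Zheng and Karypis [1] asserts that their network separates two hypergraphs whenever the Weisfeiler–Leman (WL) test separates their line graphs or the star expansions of their duals. Other work has characterized color refinement on hypergraphs [2] and on relational structures [3], built hierarchies indexed by hypertree width [4, 5], and lifted hypergraphs to posets [6]. At any fixed order these methods are incomplete, because of the graphs of Cai, Fürer and Immerman [7].

Completeness can be obtained by pooling over all vertex orderings [8], by tensors of high order [9], or by a hidden layer carrying the regular representation [10]. Each needs $2^{\Omega(n\log n)}$ states. For networks on all $k$-tuples of vertices this is unavoidable, since [7] forces $k=\Omega(n)$. We know of no smaller complete equivariant architecture for hypergraphs.

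Algorithms do better. Luks [11] decides hypergraph isomorphism in time $2^{O(n)}$, and Schweitzer and Wiebking [12] compute canonical forms in that time. For graphs, Corneil and Goldberg [13] gave a combinatorial algorithm, which Laubner [14] made choiceless. These algorithms branch on the input and build objects that depend on it. They do not provide a fixed equivariant network, or a representation that is continuous in the features. The architecture closest to ours is the dense WL algorithm of Curticapean et al. [15]. It colors tuples of vertex sets of a graph and characterizes homomorphism counts from graphs of bounded cliquewidth.

*Our contributions are the following.* (1) We give an equivariant network of size $2^{O(n)}$ that is complete for hypergraphs of arbitrary rank with real features, and for all their vertex subsets. (2) We prove the structure theorem behind it: after the vertices are labelled with a bounded average number of bits, the symmetries of any hypergraph are exactly those of a colored tree. (3) We adapt a known lower bound to conclude that the least number of states in a complete equivariant architecture is $2^{\Theta(n)}$.

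## 2 Preliminaries

Throughout, $V=[n]=\{1,\dots,n\}$ and logarithms have base 2. Permutations compose from right to left.

**(Hypergraph)** A hypergraph is a function $H:2^V\to\mathbb R^d$, with $d$ fixed. A hypergraph without features is the indicator function of its hyperedge set. Further coordinates can hold hyperedge features and, on singletons, vertex features. A permutation $\pi$ acts by $(\pi H)(e)=H(\pi^{-1}e)$. We write $H\cong H'$ if $\pi H=H'$ for some $\pi$.

**(Labelling)** A labelling is a map $c:V\to\{1,2,\dots\}$, and $\pi c=c\circ\pi^{-1}$. Its *weight* is $\|c\|=\sum_v\log c(v)$, and it is *light* if $\|c\|\le 23n$. A light labelling contributes at least $2^{-46n}$ to
$$\sum_c\prod_v c(v)^{-2}=\zeta(2)^n<2^n,$$
so there are fewer than $2^{47n}$ light labellings. We identify a set $e\subseteq V$ with the labelling that is 2 on $e$ and 1 elsewhere.

**(Groups)** For a permutation group $G$, the stabilizer of a labelling $c$ is $G_c$. For $L\le\mathrm{Sym}(\Delta)$ and $B\le\mathrm{Sym}(m)$, the wreath product $L\wr B$ acts on $\Delta\times[m]$. It is generated by a copy of $L$ on each set $\Delta\times\{i\}$ and by $B$ acting on the second coordinate.

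**(Frame)** A frame $\mathcal T$ is a colored family of nonempty subsets of $V$ that contains $V$ and all singletons, and in which any two members are nested or disjoint. Under inclusion it is a rooted tree whose inner nodes have at least two children. The group $\mathrm{Aut}(\mathcal T)$ consists of the permutations of $V$ that preserve the family and its colors.

### 2.1 Problem Setup

An *equivariant architecture* has a finite set $Z$ of *sites* with an action of $\mathrm{Sym}(V)$, and an equivariant map $\iota:Z\to2^V$. Neither depends on the input. Each site holds a state.

- The initial state of $z$ is a function of the orbit of $z$ and of $H(\iota(z))$.
- A layer computes the new state of $z$ from the multiset of pairs (orbit of $(z,z')$, state of $z'$), over $z'\in Z$.
- The output is a function of the multiset of pairs (orbit of $z$, final state of $z$).

This covers tensor networks, pooling over orderings, and all equivariant multilayer perceptrons built on permutation representations. We ask how small $Z$ can be if the output is complete.

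## 3 Learning Framework and Theory

Our sites are the tuples $\mathbf c=(c_1,\dots,c_j)$ of light labellings with $0\le j\le12$. Hence $|Z|\le2^{564n+1}$. Put $\iota(\mathbf c)=c_1^{-1}(2)$, and $\iota(())=\emptyset$.

The *type* of $\mathbf c$ is the multiset of the vectors $(c_1(v),\dots,c_j(v))$, $v\in V$. Two sites have the same type exactly when they lie in the same orbit. For a map $\sigma:[i]\to[j]$ with $0\le i\le12$, the *reindexing* $\mathbf c\sigma$ is $(c_{\sigma(1)},\dots,c_{\sigma(i)})$.

One channel of the network computes the scalars
$$h^0_{\mathbf c}=\theta_{\mathrm{type}(\mathbf c)}+\langle\theta_*,H(\iota(\mathbf c))\rangle,\tag{1}$$
$$h^k_{\mathbf c}=\sum_\sigma\theta_{k,\sigma}\,h^{k-1}_{\mathbf c\sigma}+\prod_{b\text{ light}}\big(\theta_k-h^{k-1}_{(\mathbf c,b)}\big).\tag{2}$$
The product is omitted for sites of length 12. All the $\theta$'s are parameters, with $\theta_*\in\mathbb R^d$.

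We run $K=2|Z|$ layers in $R=d\,2^{n+1}+1$ channels with independent parameters, denoted together by $\Theta$. Collecting the channels gives the representations of a hypergraph and of an arbitrary vertex set $e$:
$$\Gamma(H;\Theta)=\mathbf h^K_{()},\qquad\Gamma(e,H;\Theta)=\mathbf h^K_{(e)}.$$
Both are polynomials in the features, computed with $2^{O(n)}$ arithmetic operations.

### 3.1 Theory

The proofs are in the Appendix.

**Property 3.1 (Invariance).** *For all $\Theta$ and $\pi$, we have $\Gamma(\pi H;\Theta)=\Gamma(H;\Theta)$ and $\Gamma(\pi e,\pi H;\Theta)=\Gamma(e,H;\Theta)$.*

The converse uses one published bound, which does not depend on the classification of finite simple groups.

**Theorem 3.2 (Praeger and Saxl [16]).** *A primitive permutation group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $4^m$.*

From it we derive the structure theorem, and then the main result.

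**Theorem 3.3 (Symmetries of Hypergraphs).** *For every function $Y$ on $2^V$ there are a light labelling $\ell$ and a frame $\mathcal T$ with $\mathrm{Aut}(Y)_\ell=\mathrm{Aut}(\mathcal T)$.*

**Theorem 3.4 (Completeness).** *For every $n$ and Lebesgue-almost every $\Theta$, the following hold for all hypergraphs $H,H'$ on $V$ and all $e,e'\subseteq V$.*

1. *$\Gamma(H;\Theta)=\Gamma(H';\Theta)$ if and only if $H\cong H'$.*
2. *$\Gamma(e,H;\Theta)=\Gamma(e',H';\Theta)$ if and only if some $\pi$ has $\pi H=H'$ and $\pi e=e'$.*

**Corollary 3.5 (Universality).** *For such a $\Theta$, every continuous isomorphism-invariant function on a compact set of hypergraphs is a continuous function of $\Gamma(H;\Theta)$.*

The matching lower bound is the support argument for symmetric circuits [17], carried over to our setting.

**Remark 3.6 (Optimality).** *An equivariant architecture that separates all non-isomorphic graphs on $V$ has $2^{\Omega(n)}$ sites.*

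## 4 Discussion

Theorem 3.4 drops the WL hypothesis from the main theorem of [1], and one parameter choice serves all pairs of inputs. It also covers unobserved hyperedges, on which the learning tasks of [1] depend. A different architecture is necessary: Section 6.1 shows that the network of [1], with its default features, can miss even a difference between line graphs.

The result concerns expressive power and is asymptotic. Our constants are far too large for practice, and we report no experiments. The operation count assumes exact real arithmetic. For discrete features one can replace the states by color names and obtain a color refinement test that runs in time $2^{O(n)}$, but it is no faster than [11]. We do not know whether tuples of boundedly many vertex sets could replace tuples of light labellings.

## 5 Conclusions

Complete hypergraph representations do not require factorially many states. Equivariant message passing on $2^{O(n)}$ fixed sites determines every hypergraph and every hyperedge up to isomorphism, and $2^{o(n)}$ sites do not suffice.

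## 6 APPENDIX

### 6.1 Examples

Consider the hypergraphs with hyperedge sets
$$\{abp,\ abq,\ cdr,\ cds\}\quad\text{and}\quad\{abp,\ bcq,\ cdr,\ das\}.$$
Their line graphs are a matching and a 4-cycle, which WL separates. In both hypergraphs, every hyperedge has two vertices of degree 2 and one of degree 1. Run the network of [1] with constant features. By induction on the layers, the state of a vertex depends only on its degree, and all hyperedges share one state, across both inputs. The two outputs therefore agree. So the line graph part of the theorem in [1] needs information beyond constant features. Part of its proof assigns unique identifiers, which give up invariance.

Light labellings cannot simply destroy all symmetry. If $H$ is constant, a labelling with trivial stabilizer has weight at least $\log n!$. The frame in Theorem 3.3 describes the symmetry that remains.

### 6.2 Proofs of Properties, Remarks and Theorems

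**Proof of Property 3.1.** A permutation preserves types and lightness, and commutes with $\iota$ and with reindexing. Induction on $k$ gives $h^k_{\pi\mathbf c}(\pi H)=h^k_{\mathbf c}(H)$. ∎

#### Symmetries of hypergraphs

We define *tree pairs* $(A,W)$ of permutation groups recursively, up to renaming points.

- On one point, the pair of trivial groups is a tree pair.
- Tree pairs on disjoint sets give the tree pair $(A_1\times A_2,\ W_1\times W_2)$.
- A tree pair $(A_0,W_0)$ and an integer $m\ge5$ give the tree pair $(A_0\wr\mathrm{Alt}(m),\ W_0\wr\mathrm{Sym}(m))$.

The group $A$ is perfect, since it is generated by perfect subgroups. The group $W$ is the automorphism group of a frame. For a product, join the two frames under a new root and give them disjoint colors. For a wreath product, join $m$ identically colored copies under a new root.

Call a labelling $c$ *subordinate* to $G$ if each $c(v)$ is at most the size of the $G$-orbit of $v$. The first lemma is a weighted form of labelling along a stabilizer chain (compare [18]).

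**Lemma 6.1.** *Let $J$ be the pointwise stabilizer of a set in $G$, and let $c'$ be subordinate to $J$. Then some $c$ subordinate to $G$ has $G_c=J_{c'}$ and $\|c\|=\|c'\|+\log[G:J]$.*

*Proof.* List the set as $v_1,\dots,v_s$. Let $G_i$ be the pointwise stabilizer of $v_1,\dots,v_i$, with $G_0=G$, and let $O_i$ be the $G_{i-1}$-orbit of $v_i$. Put $c(v_i)=|O_i|$, and $c=c'$ elsewhere. Then $c$ is subordinate to $G$. Its weight is as claimed, because $c'(v_i)=1$ and $\prod_i|O_i|=[G:J]$.

Any point of $O_i\setminus\{v_i\}$ has label at most the size of its $G_i$-orbit, which is less than $|O_i|$. So an element of $G_c\cap G_{i-1}$ fixes $v_i$. By induction $G_c\le J$, and hence $G_c=J_c=J_{c'}$. ∎

For a partition, let $w$ be the sum of the square roots of the sizes of its parts. Let $w(G)$ be this sum for the orbits of $G$. Refining a partition never decreases $w$. Splitting a part into $m\ge2$ parts of size $a$ increases $w$ by
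$$m\sqrt a-\sqrt{ma}\ \ge\ \tfrac14m\sqrt a.\tag{3}$$
We also use the inequalities $\log a\le2\sqrt a$ and $8^{\sqrt a}\ge8a$ for $a\ge1$.

In the next proof, charging fixed points to split classes is in the spirit of [13]. Step 1 plays the role of Babai's unaffected stabilizers theorem [19], and Step 2 is Bochert's classical commutator trick.

**Lemma 6.2.** *For every permutation group $G$ on a nonempty finite set $\Omega$, there are a subordinate labelling $c$ and a tree pair $(A,W)$ with*
$$A\le G_c\le W,\qquad\|c\|\le20\,(|\Omega|-w(G)).$$

*Proof.* We use induction on $|\Omega|$ and then on $|G|$. If $G$ is trivial, take $c=1$. Otherwise choose, for each orbit $P$ with more than one point, a system of $m_P\ge2$ blocks of size $a_P\ge1$ on which $G$ acts primitively.

**Case 1: for some $P$, the group induced on the blocks has order at most $8^{m_P\sqrt{a_P}}$.**

Write $m=m_P$ and $a=a_P$. Choose one point in each block, and let $J$ be the pointwise stabilizer of these points. Then
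$$\log[G:J]\le3m\sqrt a+m\log a\le5m\sqrt a.$$
The group $J$ fixes every block, so $J\ne G$, and (3) gives $w(J)-w(G)\ge m\sqrt a/4$. Apply the induction hypothesis to $J$, and then Lemma 6.1.

**Case 2: there is no such $P$.**

By Theorem 3.2, $G$ induces $\mathrm{Alt}(m_P)$ or $\mathrm{Sym}(m_P)$ on the blocks of each $P$. Moreover $m_P^{m_P}>8^{m_P\sqrt{a_P}}$, so $m_P>8a_P$.

Let $m\ge9$ be the largest $m_P$, and let $\varphi:G\to\mathrm{Sym}(m)$ be a block action of that degree. By Bertrand's postulate there is a prime $p$ with $m/4<p\le m/2$. It is odd and exceeds every $a_P$.

Call $P$ *linked* if its block action is equivalent to $\varphi$. Number the blocks of each linked orbit so that $G$ permutes them by $\varphi$. The *cell* $\Delta_i$ is the union of the $i$-th blocks of all linked orbits. Let $N$ be the pointwise stabilizer of the set of points outside the cells.

*Step 1: $\varphi(N)\ge\mathrm{Alt}(m)$.*

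Let $P$ be an orbit that is not linked, and let $N_P$ be the kernel of the action of $G$ on $P$. We claim that $\varphi(N_P)\ge\mathrm{Alt}(m)$. This is clear if $|P|=1$. Otherwise suppose it fails. Since $\varphi(N_P)$ is normal in $\varphi(G)$, it is then trivial.

Let $M$ be the kernel of the action on the blocks of $P$. The group $M/N_P$ embeds in $\mathrm{Sym}(a_P)^{m_P}$, so its order is prime to $p$. Thus $\varphi(M)$ is a normal subgroup of order prime to $p$, and it too is trivial. Hence $\varphi(G)$ is a quotient of $G/M$, which is alternating or symmetric of degree $m_P\ge9$. Proper quotients of that group have order at most 2, so $\ker\varphi=M$ and $m_P=m$. Since $m>6$, every automorphism of $\mathrm{Alt}(m)$ or $\mathrm{Sym}(m)$ is conjugation by a permutation. So $P$ is linked, a contradiction.

If two normal subgroups have images containing $\mathrm{Alt}(m)$, then so does their commutator, and hence their intersection. As $N=\bigcap_PN_P$, Step 1 follows.

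*Step 2: for any three cells, some $t\in G$ of order 3 permutes them cyclically and fixes all other points.*

Every $p$-cycle is the image under $\varphi$ of an element of $N$. After passing to a suitable power, that element has $p$-power order. It then fixes pointwise every cell outside the cycle, because blocks have fewer than $p$ points.

Let $i,j,k$ be distinct. Since $2p-1\le m$, there are two $p$-cycles whose supports meet only in $i$, the first sending $i$ to $j$ and the second sending $i$ to $k$. Let $g,h$ be lifts of them as above. Let $s$ be the involution that exchanges $\Delta_i$ and $\Delta_j$, agrees with $g$ on $\Delta_i$, and fixes all other points. On the support of $h$, the permutations $g$ and $s$ agree. Therefore
$$t=ghg^{-1}h^{-1}=s\,(hsh^{-1}).$$
This is the product of an involution exchanging $\Delta_i,\Delta_j$ and one exchanging $\Delta_k,\Delta_j$. It has the required form.

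*Step 3: a wreath product inside $G$.*

Let $r$ be the odd number among $m-2$ and $m-3$, so $r\ge7$. Let $J$ be the pointwise stabilizer of $\Delta_{r+1}\cup\dots\cup\Delta_m$. Put $\Delta=\Delta_1$, $\Lambda=\Delta_1\cup\dots\cup\Delta_r$ and $\Omega'=\Omega\setminus\Lambda$.

For $1\le j\le(r-1)/2$, take $t_j$ from Step 2 for the cells $1,2j,2j+1$. Identify the latter two cells with $\Delta$ by means of $t_j$ and $t_j^2$. This identifies $\Lambda$ with $\Delta\times[r]$, and each $t_j$ becomes a 3-cycle of the second coordinate. These 3-cycles generate $\mathrm{Alt}(r)$, lie in $J$, and fix $\Omega'$ pointwise. Let $L$ be the group induced on $\Delta$ by its setwise stabilizer in $J$. Then $J$ acts on $\Lambda$ as a subgroup of $L\wr\mathrm{Sym}(r)$.

Take $t$ from Step 2 for the cells $1,m-1,m$. Suppose $g\in J$ stabilizes $\Delta$ and induces $x\in L$. Since $g$ fixes $\Delta_{m-1}\cup\Delta_m$ pointwise, $gtg^{-1}t^{-1}$ acts as $x$ on $\Delta$ and is supported on $\Delta\cup t\Delta$. Using $t^{-1}$ instead, each $y\in L$ is induced by an element of $G$ supported on $\Delta\cup t^{-1}\Delta$. The commutator of these two elements acts as $[x,y]$ on $\Delta$ and fixes all other points. Hence the pointwise stabilizer $N_1$ of $\Omega'$ in $J$ satisfies
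$$N_1\ge[L,L]\wr\mathrm{Alt}(r).\tag{4}$$

Let $N_2$ be the pointwise stabilizer of $\Lambda$ in $J$, and let $B$ be the subgroup of $J$ fixing every cell setwise. By (4), $BN_1$ has index at most 2 in $J$, and $[B,B]\le N_1N_2$. So $J/N_1N_2$ is solvable.

*Step 4: recursion.*

Let $Q=J/N_1$ be the group induced on $\Omega'$. Apply the induction hypothesis to $L$ on $\Delta$ and to $Q$ on $\Omega'$. This gives labellings $c_0,c_1$ and tree pairs $(A_0,W_0)$, $(A_1,W_1)$. Let $c'$ equal $c_0$ on each of the first $r$ cells and $c_1$ on $\Omega'$. It is subordinate to $J$, and
$$(A_0\wr\mathrm{Alt}(r))\times A_1\ \le\ J_{c'}\ \le\ (W_0\wr\mathrm{Sym}(r))\times W_1.$$
The upper inclusion holds because $L_{c_0}\le W_0$ and $Q_{c_1}\le W_1$. For the lower one, $A_0$ is perfect, so it lies in $[L,L]$ and (4) applies. Also, the perfect group $A_1$ has trivial image in the solvable group $J/N_1N_2$. Each of its elements is therefore induced by an element of $N_2$.

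Lemma 6.1 gives a subordinate $c$ with $G_c=J_{c'}$, and it remains to bound its weight. Put $S=\sum_{P\text{ linked}}\sqrt{a_P}\ge1$. At most three cells were fixed, and $a_P<m/8$, so
$$\log[G:J]\le3\log m+3\sum_{P\text{ linked}}a_P\log a_P\le4mS.$$
The orbits of $Q$ and of the $r$ copies of $L$ form a partition of $\Omega$. It refines the orbits of $G$ and the blocks of every linked orbit. By (3), $r\,w(L)+w(Q)\ge w(G)+mS/4$. Hence
$$\|c\|\le4mS+20\big(|\Omega|-r\,w(L)-w(Q)\big)\le20(|\Omega|-w(G)).\qquad∎$$

Next we close the gap between $A$ and $W$. Let $A^*$ be the group of all permutations that map every subset into its own $A$-orbit. The proof counts inequivalent labellings, as is usual for distinguishing numbers of wreath products [20].

**Lemma 6.3.** *For every tree pair $(A,W)$, some labelling $b$ with values in $[6]$ has $W_b\le A^*$.*

*Proof.* Call such a labelling *good*, and let $q$ be the number of $A$-orbits on subsets. We show by induction that there are at least $3q$ good labellings in distinct $W$-orbits.

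On one point, $q=2$ and all six labellings are good. For a product, $q=q_1q_2$ and $A^*\ge A_1^*\times A_2^*$, so pairs of good labellings suffice.

For a wreath product with $m$ copies of $(A_0,W_0)$, fix a list of $3q_0$ inequivalent good labellings. We assign a member of the list to each copy. Different multisets of members give inequivalent labellings. An element of $W$ that preserves such a labelling maps each copy to one with the same member, and its components lie in $A_0^*$. Note that $A^*\ge(A_0^*)^m$, and that $q$ is the number of $\mathrm{Alt}(m)$-orbits on the words in $[q_0]^m$.

If $m>q_0$, every word repeats a letter, so its orbits under $\mathrm{Alt}(m)$ and $\mathrm{Sym}(m)$ coincide. Hence $\mathrm{Sym}(m)\le A^*$, and every assignment is good. The number of multisets is
$$\binom{3q_0+m-1}{m}\ge3\binom{q_0+m-1}{m}=3q.$$

If $m\le q_0$, we use the assignments without repetition, which are good. Since $m\ge5$, the number of multisets is
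$$\binom{3q_0}{m}\ge\Big(\frac32\Big)^m\binom{q_0+m-1}{m}\ge6\binom{q_0+m-1}{m}\ge3q.\qquad∎$$

**Proof of Theorem 3.3.** Let $G=\mathrm{Aut}(Y)$. Take $c$ and $(A,W)$ from Lemma 6.2, and $b$ from Lemma 6.3. The function $Y$ is constant on $A$-orbits of subsets, and $c$ is constant on $A$-orbits of points. So $A^*\le G_c$, and
$$W_b\le(G_c)_b\le W_b.$$
The labelling $\ell=6(c-1)+b$ encodes $c$ and $b$, so $G_\ell=W_b$. Its weight is at most $20n+n\log6\le23n$. Finally, take a frame for $W$ and add $b$ to the colors of its singletons. The resulting frame has automorphism group $W_b$. ∎

#### Completeness

We will combine two frames by marking a depth-first search tree in their union. The next two lemmas show that a light labelling can encode the marks, and that the marks suffice to identify the union.

Given a frame $\mathcal T$, a labelling $\mu$ *marks* the singleton $\{x\}$ if $\mu(x)$ is even. It marks a larger member $S$ if, for some $x\in S$,
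$$\lfloor(\mu(x)-1)/2\rfloor=\big|\{T\in\mathcal T:\{x\}\subsetneq T\subseteq S\}\big|.$$

**Lemma 6.4.** *Every subfamily of a frame is exactly the family marked by some light labelling.*

*Proof.* Order the children of every node. From each inner node, walk to its second child and then through first children down to a leaf. These paths are edge-disjoint, since climbing from any edge of a path to the nearest second-child edge recovers its start. So they end at distinct leaves, and their total length is at most $2n$.

Let $\lambda(x)$ be the length of the path ending at $\{x\}$ if there is one and it starts in the subfamily. Otherwise let $\lambda(x)=0$. Put $\mu(x)=2\lambda(x)+2$ if $\{x\}$ is in the subfamily, and $\mu(x)=2\lambda(x)+1$ if not. Then $\mu$ marks exactly the subfamily, and $\|\mu\|\le\sum_x(1+\lambda(x))\le3n$. ∎

**Lemma 6.5.** *Let $U,U'$ be finite rooted graphs, each with a set of distinguished edges and a coloring of the ordered pairs of nodes. Let $\sim$ relate tuples of at most three nodes of $U$ to tuples of the same length in $U'$. Suppose that:*

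- *$()\sim()$, and $\sim$ is preserved by reindexing;*
- *if $\mathbf x\sim\mathbf x'$ have length at most 2, some bijection $y\mapsto y'$ between the node sets has $(\mathbf x,y)\sim(\mathbf x',y')$ for all $y$;*
- *related pairs agree on equality, adjacency, color, being distinguished, and which entries are the root.*

*If the distinguished edges of $U$ form a spanning depth-first search tree from its root, then there is a color-preserving isomorphism $U\to U'$.*

*Proof.* Measure distances along distinguished edges. Related pairs agree on whether their distance is at most $j$. This follows by induction on $j$, using the third entry for an intermediate node. The bijections also show that the two graphs have equally many nodes and distinguished edges, and that every node and pair of $U'$ is related to one of $U$.

So the distinguished edges of $U'$ form a spanning tree, and related pairs agree on depths and ancestry. Every edge of $U$ joins a node to one of its ancestors. Hence the same is true in $U'$.

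We need the isomorphism to preserve colors only on nodes (diagonal pairs) and on edges, and we use "color-preserving" in this sense. Define the *signature* of a node to be its color together with, for each depth, whether it is adjacent to its ancestor at that depth and, if so, the colors of that edge in both directions. Related nodes have equal signatures. The rooted tree with its signatures determines the graph with its node and edge colors.

The roots are related. If $x\sim x'$, the bijection for $(x),(x')$ matches the children of $x$ with related children of $x'$. Working downward gives an isomorphism of rooted trees that preserves signatures. ∎

Fix $H$ and $H'$, and regard the states of one channel as polynomials in its parameters. For sites of equal length, write $\mathbf c\equiv\mathbf c'$ if $h^K_{\mathbf c}(H)$ and $h^K_{\mathbf c'}(H')$ are the same polynomial.

The polynomial (1) determines, and is determined by, the type and the input value. The parameters of layer $k$ do not occur in earlier layers. So the polynomial (2) determines, and is determined by, the previous states of all reindexings and the multiset of previous states of the extensions. The former are the coefficients of the $\theta_{k,\sigma}$, and the latter are the roots of the product in $\theta_k$.

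The layers therefore perform color refinement on two copies of $Z$, which is stable after $K=2|Z|$ rounds. Consequently, $\mathbf c\equiv\mathbf c'$ implies the following.

- **(E1)** The types agree, and $H(\iota(\mathbf c))=H'(\iota(\mathbf c'))$.
- **(E2)** $\mathbf c\sigma\equiv\mathbf c'\sigma$ for every $\sigma$.
- **(E3)** If the length is below 12, some bijection $b\mapsto b'$ of the light labellings has $(\mathbf c,b)\equiv(\mathbf c',b')$ for all $b$.

For $a:V\to\{1,2,3\}$, define $H_a(e)=H(e)$ if $a^{-1}(2)\subseteq e\subseteq a^{-1}(\{2,3\})$. Otherwise let $H_a(e)$ be a new symbol $*$. The next proof splits this interval of sets one vertex at a time, in the manner of Luks's dynamic program [11], with frames in place of cosets.

**Lemma 6.6.** *If $a:V\to\{1,2,3\}$ and $(a,c_1,c_2)\equiv(a',c_1',c_2')$, then some permutation maps $(H_a,a,c_1,c_2)$ to $(H'_{a'},a',c_1',c_2')$.*

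*Proof.* We use induction on $|a^{-1}(3)|$, for all $c_1,c_2$ at once. If $a^{-1}(3)$ is empty, the interval consists of the single set $a^{-1}(2)$, and (E1) gives the claim.

Otherwise choose $v$ with $a(v)=3$. For $i=1,2$, let $a_i$ be $a$ with the label of $v$ changed to $i$. The intervals of $a_1$ and $a_2$ partition that of $a$. Theorem 3.3 gives light labellings $\ell_i$ and frames $\mathcal T_i$ with $\mathrm{Aut}(H_{a_i})_{\ell_i}=\mathrm{Aut}(\mathcal T_i)$.

*The union of the frames.* Let $U$ have node set $\mathcal T_1\cup\mathcal T_2$ and root $V$. Join each node to its parent in each frame that contains it. Color a node by its size, its membership and color in each frame, and, for a singleton $\{x\}$, the values $a(x),c_1(x),c_2(x)$. Color a pair $(S,T)$ of distinct nodes by the set of $i$ for which $T$ is the parent of $S$ in $\mathcal T_i$.

The graph $U$ is connected. Distinguish the edges of a depth-first search tree from the root. By Lemma 6.4, some light $\mu_i$ marks exactly those members of $\mathcal T_i$ whose edge to their parent in $\mathcal T_i$ is distinguished. Put
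$$\mathbf u=(a,c_1,c_2,a_1,a_2,\ell_1,\ell_2,\mu_1,\mu_2).$$
By (E3), $(a',c_1',c_2')$ extends to a tuple $\mathbf u'$ with $\mathbf u\equiv\mathbf u'$. We denote its entries by primes. By (E1), $a_1'$ and $a_2'$ arise from $a'$ by changing the label of one common vertex from 3 to 1 and to 2, respectively.

*Transfer of the frames.* By (E2), $(a_i,\ell_i,\ell_i)\equiv(a_i',\ell_i',\ell_i')$. By induction, some $\pi_i$ maps $(H_{a_i},\ell_i)$ to $(H'_{a_i'},\ell_i')$. Put $\mathcal T_i'=\pi_i\mathcal T_i$, with the transported colors. By the choice of $\mathcal T_i$, every permutation $\pi$ satisfies
$$\pi(H_{a_i},\ell_i)=(H'_{a_i'},\ell_i')\iff\pi\mathcal T_i=\mathcal T_i'\text{ as colored families}.\tag{5}$$
Build $U'$ from $\mathcal T_1',\mathcal T_2',a',c_1',c_2'$ in the same way as $U$. Distinguish an edge if, for some $i$, it joins a member of $\mathcal T_i'$ marked by $\mu_i'$ to its parent in $\mathcal T_i'$.

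Suppose $(\mathbf u,S)\equiv(\mathbf u',S')$. By (E1), $S$ is a set exactly when $S'$ is. In that case, apply the induction hypothesis to $(a_i,\ell_i,S)\equiv(a_i',\ell_i',S')$. Together with (5), it shows that
$$S\in\mathcal T_i\iff S'\in\mathcal T_i',\quad\text{with equal colors}.\tag{6}$$

*Comparison of $U$ and $U'$.* For tuples of at most three nodes, define $\mathbf S\sim\mathbf S'$ by $(\mathbf u,\mathbf S)\equiv(\mathbf u',\mathbf S')$. These sites have length at most 12. We check the hypotheses of Lemma 6.5.

The first follows from (E2). For the second, (E2) and (6) show that the bijections of (E3) restrict to bijections between the node sets. For the third, types determine sizes, inclusions and the labels of singletons. With (6), this covers equality, the root and node colors. A set $T$ is the parent of $S$ in $\mathcal T_i$ exactly when both are members, $S\subsetneq T$, and no member lies strictly between them. One extension tests the last condition, so adjacency and pair colors agree. Whether $\mu_i$ marks $S$ is decided by extending by a singleton $\{x\}$, and then counting the extensions $T\in\mathcal T_i$ with $\{x\}\subsetneq T\subseteq S$. So related pairs also agree on being distinguished.

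Lemma 6.5 now gives an isomorphism $U\to U'$ that preserves node and edge colors. On singletons it is a permutation $\pi$ that maps $a,c_1,c_2$ to $a',c_1',c_2'$. Each member of a frame is the union of the singletons below it, so $\pi\mathcal T_i=\mathcal T_i'$ with colors. By (5), $\pi H_{a_i}=H'_{a_i'}$ for both $i$. Hence $\pi H_a=H'_{a'}$. ∎

**Proof of Theorem 3.4.** Property 3.1 gives the "if" directions.

Suppose $(e)\equiv(e')$, and let $a$ be the constant labelling 3, so that $H_a=H$. By (E1)–(E3), $(a,e,e)\equiv(a,e',e')$. Lemma 6.6 gives $\pi$ with $\pi H=H'$ and $\pi e=e'$. Likewise, $()\equiv()$ gives $(a,a,a)\equiv(a,a,a)$, and hence $H\cong H'$. So for each non-isomorphic pair of inputs, the difference between the outputs of one channel is a nonzero polynomial in its parameters.

To treat all pairs at once, we use the dimension argument of Dym and Gortler [21]. Let $D$ be the number of parameters in one channel, and fix the two output sites. Consider the triples $(H,H',\Theta)$ for which the required isomorphism does not exist but all $R$ channels agree. They form a semialgebraic set. Each nonempty fiber over a pair $(H,H')$ is a product of $R$ proper algebraic subsets of $\mathbb R^D$. The set therefore has dimension at most
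$$2d\,2^n+R(D-1)=RD-1.$$
Its projection to the parameter space $\mathbb R^{RD}$ has measure zero. There are only finitely many choices of output sites, so almost every $\Theta$ works for all of them. ∎

**Proof of Corollary 3.5.** A continuous map from a compact space onto a Hausdorff space is a quotient map. By Theorem 3.4, an invariant function is constant on the fibers of $\Gamma$. If it is continuous, it therefore factors continuously through $\Gamma$. ∎

#### Optimality

**Proof of Remark 3.6.** We use three known facts. Here $C^{2k}$ is first-order logic with counting and $2k$ variables.

- For large $n$ and $1\le k\le n/4$, a subgroup of $\mathrm{Sym}(V)$ of index less than $\binom nk$ contains $\mathrm{Alt}(V\setminus S)$ for some $S$ with $|S|<k$ [22, Theorem 5.2B].
- For some constant $0<\varepsilon\le1/4$, all large $n$ and $k=\lfloor\varepsilon n\rfloor$, there are non-isomorphic $C^{2k}$-equivalent graphs $H,H'$ on $V$ ([7], padded with isolated vertices).
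- If vertex tuples $x,x'$ of length at most $k$ are $C^{2k}$-equivalent, then some bijection $y\mapsto y'$ of $V^k$ makes $(x,y)$ and $(x',y')$ equivalent for all $y$ [23].

Suppose $|Z|<\binom nk$, and let $Z_1,Z_2,\dots$ be the $\mathrm{Alt}(V)$-orbits on $Z$. By the first fact, each $Z_i$ is the image of the set of injective $k$-tuples under an $\mathrm{Alt}(V)$-equivariant map $x\mapsto z_i(x)$. The fibers of this map have equal size. Since $2k\le n-2$, the orbit of $(z_i(x),z_j(y))$ depends only on $i$, $j$ and the equalities among the entries of $x$ and $y$.

The set $\iota(z_i(x))$ consists of the entries of $x$ in certain fixed positions, possibly together with all vertices outside $x$. In the latter case it is too large to be an edge. So if $x$ in $H$ and $x'$ in $H'$ are equivalent, the sites $z_i(x)$ and $z_i(x')$ have equal initial states. By the third fact and induction, they have equal states after every layer. The third fact, applied to the empty tuples, then shows that the outputs on $H$ and $H'$ agree.

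A complete architecture therefore has $|Z|\ge\binom nk=2^{\Omega(n)}$. ∎
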